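\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\par\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\title{The Download Cost of Bounded Communication Between Byzantine Servers in Symmetric Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study symmetric private information retrieval from $N$ servers, of which $B$ are Byzantine and pool their storage in advance. Nomeir, Aytekin and Ulukus give the asymptotic capacity as $1-\frac{4B}{N}$ if these servers can also communicate freely after the queries arrive, and as $1-\frac{3B+1}{N}$ if they cannot communicate then at all. We ask what happens if they can exchange $c$ bits. We consider $B\geq2$, $N\geq3B+2$, and one-round schemes with fixed-length answers, zero error and perfect symmetric privacy, charging only for the download. If the user's privacy must be perfect, each of the first $B-1$ bits costs one server. If it is statistical, the larger capacity can be approached with $L$-bit messages exactly when $c=2^{o(L)}$. In this range, for a fixed small privacy error and large $c$, the optimal extra download is $\Theta(\log c)$ bits, for any number $K\geq2$ of messages. The scheme is nonlinear and has very long queries. For binary linear schemes, the exact condition is $c=o(L^2)$, and queries of polynomial length suffice.
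\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers while hiding which one it is. The best ratio of message length to download, called the capacity, tends to $1-\frac1N$ as $K$ grows \cite{c_pir}. The same value is the capacity of symmetric PIR (SPIR), where the other messages must stay hidden from the user \cite{c_spir}. If any $T$ servers may pool their queries, the value becomes $1-\frac TN$ \cite{c_tpir,tspir}. If, in addition, the storage must be hidden from any $X$ servers, the asymptotic PIR capacity is $1-\frac{X+T}{N}$ \cite{csa}. General collusion patterns were treated in \cite{patterns}, and leakage of the index to individual servers in \cite{wpir}. In all these models, a group of servers either sees all of its queries together or does not communicate.

Byzantine servers, which may answer arbitrarily, were studied in \cite{byz}, where $B$ of them were shown to cost $2B$ answers. Nomeir, Aytekin and Ulukus \cite{source} observed that in SPIR such servers can also pass their storage to the user. They gave the Byzantine servers an unrestricted channel among themselves and obtained the asymptotic capacity $1-\frac{4B}{N}$ \cite[Theorem~1]{source}. For a channel that closes before the queries are sent, they state the capacity $1-\frac{3B+1}{N}$ \cite[Lemma~1]{source}.

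In this paper, we keep that channel open but let it carry only $c$ bits after the queries arrive. The usual schemes of the higher rate are broken by a few bits, because the servers can test where their queries are aligned. Nevertheless, we show that $O(\log c)$ additional downloaded bits give statistical privacy against every $c$-bit protocol, with zero error and perfect symmetric privacy. The user adds to the queries a noise that takes few values. It can be removed by exhaustive search, but it hides the alignment from any short conversation. We also prove a converse for arbitrary one-round fixed-length schemes, which matches up to a constant factor as long as $\log c$ is at most proportional to the message length.

The closest earlier work that we know concerns secret sharing \cite{dp,kms} and circuits \cite{gimss} that resist bounded-communication leakage. It does not address retrieval rates. The Fourier bound in Lemma~\ref{lem_user} is the standard one, used for leakage resilience in \cite{gimss}. Combined only with a bound on the bias of our noise, it would require extra download linear in $c$. To reach $\log c$, we use a balanced version of Zhandry's small-range distributions \cite{zhandry}, his idea of a polynomial in the inverse range size, and the polynomial method of \cite{ns,razborov}. Our linear noise lemma is a distributional version of the matrix rank lower bound of Sherstov and Storozhenko \cite{rank}, which we prove by interpolation at geometric nodes as in \cite{knp}. The storage uses the conversion of replicated shares into polynomial shares \cite{cdi,fikw}.

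\section{Problem Formulation}
The messages $W=(W_1,\ldots,W_K)$, $K\geq2$, are independent and uniform on $\{0,1\}^L$. Their owner gives server $n$ a randomized storage $S_n$, which includes any masking variables. The user has an index $\theta$ and private randomness $\mathcal R$, independent of the messages and the storage. It follows the scheme and sends a query $Q_n$ to server $n$. These variables have finite ranges. An honest server returns
\begin{align}
A_n=F_n(Q_n,S_n)\in\{0,1\}^{m_n},
\end{align}
where $m_n$ is fixed. The download is $D=\sum_n m_n$ and the rate is $L/D$. Logarithms are binary.

An unknown set $\cB$ of at most $B$ servers is Byzantine. Its members all know $S_\cB$ and share an arbitrary independent random variable $\gamma$. After receiving their queries, they run a \emph{$c$-bit protocol}. At each step, $S_\cB$, $\gamma$ and the transcript so far determine whether to stop and who speaks next. The speaker broadcasts one bit, which may also depend on its own query. At most $c$ bits are sent, and there is no limit on computation. If $\Pi$ is the transcript, the view of $n\in\cB$ is
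\begin{align}
V_n=(S_\cB,\gamma,Q_n,\Pi),
\end{align}
and its answer is any $m_n$-bit function of $V_n$.

For every $\cB$ and every such strategy, the user must decode $W_\theta$ with zero error, and symmetric privacy must be perfect:
\begin{align}\label{sym}
I(W_{[K]\setminus\theta};A_{[N]},\mathcal R\mid\theta=k)=0,\quad k\in[K].
\end{align}
User privacy must hold up to total variation distance $\delta$:
\begin{align}\label{priv}
d_{\rm TV}\big(P_{V_n|\theta=k},P_{V_n|\theta=k'}\big)\leq\delta,\quad n\in\cB,\ k,k'\in[K].
\end{align}
Let $D^*=D^*(L,c,\delta)$ be the least download of such a scheme. A scheme is \emph{linear} if the messages and the storage are $\F_2$-linear functions of one uniform binary vector, and every answer is $\F_2$-linear in the storage for each query.

\begin{remark}
With $\delta=0$, the cases $c=\infty$ and $c=0$ are the two adversaries of \cite{source}. We measure answers by their length, whereas \cite{source} uses their entropy. As there, upload and storage are not charged.
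\end{remark}

\section{Main Results and Consequences}
Unless stated otherwise, $B\geq2$ and
\begin{align}
\ell=N-3B-1\geq1.
\end{align}
Implied constants depend only on $N$, and in particular not on $K$.

\begin{theorem}\label{thm_main}
For $c\geq1$ and $0<\delta\leq\frac1{10}$, we have $D^*\geq NL/\ell$ and
\begin{align}
D^*-\frac{NL}{\ell}&\leq O\Big(\log\frac c\delta\Big),\label{upper}\\
D^*-\frac{NL}{\ell}&\geq\min\Big\{\frac{\log c-9}{80},\frac{L/\ell-90}{410}\Big\}.\label{lower}
\end{align}
Moreover, any scheme with $c\geq4B\cdot2^D$ has rate at most $(1-\frac{4B}{N})^+$.
\end{theorem}

In the next two statements, $L\to\infty$, and $c\geq1$ and $\delta\in(0,\frac1{10}]$ may vary with $L$, subject to $\log\frac1\delta=o(L)$.

\begin{corollary}\label{cor_cap}
The optimal rate $L/D^*$ tends to $1-\frac{3B+1}{N}$ if and only if $\log c=o(L)$. If $N>4B$ and $\log c\geq\frac{NL}{N-4B}$, it tends to $1-\frac{4B}{N}$.
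\end{corollary}

\begin{theorem}\label{thm_lin}
There is a linear scheme with queries of $O(KD^2)$ bits and
\begin{align}
D\leq\frac{NL}{\ell}+O\Big(\sqrt c+\log\frac1\delta\Big).
\end{align}
The optimal rate of linear schemes tends to $1-\frac{3B+1}{N}$ if and only if $c=o(L^2)$.
\end{theorem}

Thus a channel of any constant rate, $c=O(L)$, costs no capacity even with linear schemes. It is essential here that $\delta>0$.

\begin{theorem}\label{thm_perf}
Let $\delta=0$, $c\geq0$, $\tau=\min\{B,c+1\}$ and $N>3B+\tau$. Every scheme has rate at most $1-\frac{3B+\tau}{N}$, and $L/D^*$ tends to this value as $L\to\infty$.
\end{theorem}

The first part of Corollary~\ref{cor_cap} follows from \eqref{upper} and \eqref{lower}. For the second, the last claim of Theorem~\ref{thm_main} gives $D^*\geq\min\{\log\frac{c}{4B},\frac{NL}{N-4B}\}$, and Theorem~\ref{thm_perf} gives achievability.

Our scheme also works for $B=0$, and its privacy proof lets any number of servers join the conversation. This has a consequence for ordinary colluding servers.

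\begin{corollary}
Suppose that $N\geq2$ servers hold replicated messages and common randomness and answer honestly, and that all $N$ may take part in a $c$-bit protocol. For $c\geq1$ and $0<\delta\leq\frac1{10}$, there is a zero-error scheme that satisfies \eqref{sym}, satisfies \eqref{priv} for every server, and has $D\leq\frac{NL}{N-1}+O(\log\frac c\delta)$.
\end{corollary}

\begin{remark}
The queries used for \eqref{upper} have length exponential in $KL$ and $c$. For fixed $c$, $\delta$ and $K$, one set of queries can be applied to many independently stored blocks, so the upload can be amortized in the usual way. We do not determine the best constant in front of $\log c$, or the exact limiting rate when $\log c$ is a small positive multiple of $L$.
\end{remark}

\section{Achievable Scheme}\label{sec_scheme}
Let $\F$ be the field whose size $q$ is the least power of two with $q\geq2N$. Fix distinct $\alpha_1,\ldots,\alpha_N,f_1,\ldots,f_\ell\in\F$. Pad $W_k$ with zeros and split it into $W_{k,1},\ldots,W_{k,\ell}\in\F^d$, where $d=\lceil L/(\ell\log q)\rceil$. Then $W\in\cW=\F^{K\ell d}$. Answers will lie in $\F^m$, with $m$ slightly larger than $d$.

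We describe two schemes together. In the \emph{table scheme}, a map means an arbitrary function. In the \emph{linear scheme}, it means an $\F$-linear function. In both, the maps from a given domain to $\F^m$ form an additive group. Its characters are
\begin{align}
\chi_Y(g)=(-1)^{\operatorname{Tr}\langle Y,g\rangle},
\end{align}
where $\langle Y,g\rangle$ is the entrywise inner product of tables, or of matrices, and $\operatorname{Tr}$ is the trace from $\F$ to $\F_2$. For a real function $\Phi=\sum_Y\hat\Phi(Y)\chi_Y$, write $\|\hat\Phi\|_1=\sum_Y|\hat\Phi(Y)|$.

\paragraph{Noise} A random map $\nu:\cW\times\cU\to\F^m$, with $\cU$ finite, is a \emph{$(t,\epsilon)$-noise} if it has two properties.
\begin{itemize}
\item[(N1)] For every realization of $\nu$ and uniform $U\in\cU$, the law of $\nu(w,U)$ is the same for all $w$ and is supported on at most $t$ points.
\item[(N2)] If $\Phi$ takes values in $[0,1]$ and $\|\hat\Phi\|_1\leq2^c$, then for all maps $E,E'$ that depend only on $w$,
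\[
|\E\,\Phi(E+\nu)-\E\,\Phi(E'+\nu)|\leq\epsilon .
\]
\end{itemize}
For every $\cW$ and $m$, Lemmas~\ref{lem_table} and \ref{lem_linear} give such a noise, with $\log t=O(\log\frac c\epsilon)$ for tables and $\log t=O(\sqrt c+\log\frac1\epsilon)$ for linear maps. We take $J=N\binom{N-1}{B}$ and $\epsilon=\delta/(2J)$.

\paragraph{Storage} Let $\cX$ range over the $B$-subsets of $[N]$. The owner draws pieces $W^\cX\in\cW$ uniformly subject to $\sum_\cX W^\cX=W$, and independent uniform vectors $U^\cX\in\cU^N$. It also draws a mask $Z(x)$, uniform among the polynomials of degree less than $N-2B$ that have coefficients in $\F^m$ and vanish at $f_1,\ldots,f_\ell$. Then
\begin{align}
S_n=\big((W^\cX,U^\cX)_{\cX\not\ni n},\,Z(\alpha_n)\big).
\end{align}

\paragraph{Queries} Put
\begin{align}
z_\cX(x)=\prod_{n\in\cX}(x-\alpha_n)\prod_{j=1}^\ell(x-f_j),
\end{align}
which has degree $N-2B-1$. Let $\lambda_{\cX,j}(x)$ be $z_\cX(x)/(x-f_j)$, scaled to equal $1$ at $f_j$. The user independently draws:
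\begin{itemize}
\item for each $\cX$, a uniform element $R_\cX$ of the group $\cG$ of maps $\cW\times\cU^N\to\F^m$;
\item a $(t,\epsilon)$-noise $\nu_{n,\cX}$ for each of the $J$ pairs with $n\notin\cX$;
\item a uniform injective matrix $M\in\F^{m\times d}$.
\end{itemize}
It conditions this choice on the event that $M$ is good, defined below. For each $\cX\not\ni n$, server $n$ receives the map
\begin{align}
Q_{n,\cX}(w,u)={}&z_\cX(\alpha_n)R_\cX(w,u)+E^\theta_{n,\cX}(w)\nonumber\\
&+\nu_{n,\cX}(w,u_n),\label{query}
\end{align}
where $E^\theta_{n,\cX}(w)=\sum_j\lambda_{\cX,j}(\alpha_n)Mw_{\theta,j}$.

\paragraph{Answers} An honest server returns
\begin{align}
A_n&=Z(\alpha_n)+\sum_{\cX\not\ni n}Q_{n,\cX}(W^\cX,U^\cX)\label{answer}\\
&=P(\alpha_n)+\eta_n,\label{answer2}
\end{align}
where $\eta_n=\sum_{\cX\not\ni n}\nu_{n,\cX}(W^\cX,U^\cX_n)$ and
\begin{align}
P(x)={}&Z(x)+\sum_\cX z_\cX(x)R_\cX(W^\cX,U^\cX)\nonumber\\
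&+\sum_{\cX,j}\lambda_{\cX,j}(x)MW^\cX_{\theta,j}.
\end{align}
Equality \eqref{answer2} holds because the terms with $\cX\ni n$ vanish at $\alpha_n$. Note that $\deg P<N-2B$ and $P(f_j)=MW_{\theta,j}$.

\paragraph{Decoding} By (N1), the user knows a list of at most $t^J$ candidates for $\eta=(\eta_1,\ldots,\eta_N)$. For every two candidates $\eta,\eta'$ and every set of $N-2B$ servers, interpolate $\eta'-\eta$ on that set by a polynomial of degree less than $N-2B$. Let $\Gamma$ be the set of values of these polynomials at $f_1,\ldots,f_\ell$. Then $|\Gamma|\leq\ell2^Nt^{2J}$.

Call $M$ \emph{good} if its image contains no nonzero element of $\Gamma$. A fixed nonzero vector lies in the image with probability at most $q^{d-m}$. Hence, before conditioning, $M$ is good with probability at least $1-\delta/4$ if
\begin{align}\label{mchoice}
m=d+\big\lceil\log_q(4\ell2^Nt^{2J}/\delta)\big\rceil .
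\end{align}

The user looks for a candidate $\eta'$ and a polynomial $P'$ of degree less than $N-2B$, with every $P'(f_j)$ in the image of $M$, such that $P'(\alpha_n)+\eta'_n$ matches at least $N-B$ received answers. The true pair qualifies. Any qualifying pair satisfies $(P-P')(\alpha_n)=\eta'_n-\eta_n$ on at least $N-2B$ servers. Therefore $(P-P')(f_j)$ lies both in $\Gamma$ and in the image of $M$, and so it is zero. Since $M$ is injective, the user recovers $W_\theta$ with zero error.

The download is
\begin{align}
D=Nm\log q\leq\frac{NL}{\ell}+O\Big(\log\frac t\delta\Big).
\end{align}
With the proofs in Section~\ref{sec_privacy}, this gives \eqref{upper} and the download in Theorem~\ref{thm_lin}. In the linear scheme, $\cU$ has dimension $O(m)$, so each query has $O(KD^2)$ bits.

\paragraph{Perfect privacy} For Theorem~\ref{thm_perf}, replace $\ell$ by $N-3B-\tau$, omit the noise, and let $M$ be the identity. Replace $R_\cX$ in \eqref{query} by $R_\cX(\alpha_n)$, where $R_\cX(x)$ has degree less than $\tau$ and uniform coefficients in $\cG$. Again $\deg P<N-2B$, so the decoder and Lemma~\ref{lem_sym} apply. Any $\tau$ queries are now jointly uniform. Given $(S_\cB,\gamma)$, the event that $V_n$ takes a specified value involves only the queries of $n$ and of the speakers in the specified transcript. There are at most $\tau$ such queries, so $\delta=0$. The rate tends to $1-\frac{3B+\tau}{N}$, the known rate for $B$-secure storage, $\tau$-private queries and $B$ errors \cite{mdsxs}.

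\section{Illustrative Example}
Take $N=9$ and $B=2$, as in the example of \cite{source}. Then $\ell=2$, and the capacities for an unrestricted and a closed channel are $\frac19$ and $\frac29$.

\paragraph{Without noise} Let servers $1$ and $2$ be Byzantine. They choose $\cX=\{3,4\}$, any $u$, and a $w$ whose only nonzero block is $w_{1,1}$. Each computes $Q_{n,\cX}(w,u)/z_\cX(\alpha_n)$. If the noise is omitted, this equals
\begin{align}
R_\cX(w,u)+\frac{\kappa\,Mw_{\theta,1}}{\alpha_n-f_1}
\end{align}
for a constant $\kappa\neq0$. The two values agree exactly when $\theta\neq1$. A seven-bit hash therefore reveals whether $\theta=1$, with error below one percent.

\paragraph{With noise} Let $c=2^{100}$ and $\delta=2^{-40}$. Here $q=32$ and $J=252$, and Lemma~\ref{lem_table} gives $\log t<461$. By \eqref{mchoice},
\begin{align}
D\leq4.5L+9\,(62+504\cdot461)<4.5L+2^{21}.
\end{align}
For $L=2^{30}$, the download is below $4.502L$. In contrast, Theorem~\ref{thm_perf} shows that perfect privacy against a single bit already requires $D\geq9L$.

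\section{Converse Proof}
Order the servers so that $m_1\leq\cdots\leq m_N$. Let $r=N-3B$, $\cI=[r]$ and $\cX=\{r+1,\ldots,r+B\}$. A query tuple $y$ is \emph{$k$-possible} if it has positive probability when $\theta=k$. For fixed $y$, write $F_n=F_n(y_n,S_n)$. This is a function of the realization $\omega$ of all messages and storage. Server $n$ can evaluate it on any simulated $\omega$.

\begin{lemma}\label{lem_basic}
If $y$ is $k$-possible, then $(S_\cX,F_\cI)$ determines $W_k$ and is independent of $W_{k'}$ for each $k'\neq k$.
\end{lemma}

\begin{Proof}
The first claim uses the argument of \cite{byz}. Suppose that $\omega$ and $\omega'$ differ in $W_k$ but give the same $F_{[N-2B]}$. Split the last $2B$ servers into two halves. Under $\omega$, let the first half send its answers for $\omega'$. Under $\omega'$, let the second half send its answers for $\omega$. The user receives the same answers in both cases, a contradiction. Thus $F_{\cI\cup\cX}$ determines $W_k$, and in particular $m_{r+B}\geq1$.

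For the second claim, fix a value $s$ and let $\cX$ be Byzantine. Server $r+B$ uses its answer to report whether $S_\cX=s$. By \eqref{sym}, $\Pr[S_\cX=s,F_\cI=v\mid W_{k'}]$ does not depend on $W_{k'}$. This holds for every $s$ and $v$.
\end{Proof}

Let $\cT\subseteq\cI$. Suppose that $y$ is $k$-possible and that $y_\cT$ also extends to a $k'$-possible tuple for some $k'\neq k$. Applied to that tuple, Lemma~\ref{lem_basic} shows that $(S_\cX,F_\cT)$ is independent of $W_k$. Hence
\begin{align}
L&=I(W_k;F_{\cI\setminus\cT}\mid S_\cX,F_\cT)\nonumber\\
&=H(F_{\cI\setminus\cT}|S_\cX,F_\cT)-H(F_{\cI\setminus\cT}|S_\cX,F_\cT,W_k).\label{key}
\end{align}

\paragraph{Perfect privacy} Let $\cT$ be the last $\tau$ servers of $\cI$, and fix $y_\cT$. All but one of them announce whether $Q_n=y_n$, using $\tau-1\leq c$ bits. The remaining server then knows whether $Q_\cT=y_\cT$. If $\delta=0$, the law of $Q_\cT$ is therefore the same for every $\theta$. Now \eqref{key} gives $L\leq\sum_{n\leq r-\tau}m_n\leq(r-\tau)D/N$, which completes Theorem~\ref{thm_perf}.

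\paragraph{A high rate forces alignment} From now on, $\delta\leq\frac1{10}$. Call $y_n$ \emph{ambiguous} if it has positive probability under both $\theta=1$ and $\theta=2$. By \eqref{priv}, $Q_n$ is ambiguous with probability at least $1-\delta$ under either index. Put
\begin{align}
a=\ell,\quad b=\ell+1=r,\quad\sigma=\frac{\ell D}{N}-L,\quad\Xi=(S_\cX,W_1).
\end{align}
Apply \eqref{key} with $\cT=\{b\}$ and an ambiguous $y_b$. This gives
\begin{align}\label{slack}
L\leq\sum_{n\leq\ell}m_n\leq L+\sigma .
\end{align}
So $\sigma\geq0$, that is, $D\geq NL/\ell$. Also $m_a\geq L/\ell\geq D/N-\sigma$ and $m_b\leq\frac{D-L}{N-\ell}\leq D/N+\sigma$. Thus $m_b-m_a\leq2\sigma$.

Suppose that $y$ is $1$-possible and that $y_a,y_b$ are ambiguous. Then \eqref{key}, with $\cT=\{b\}$ and with $\cT=\{a\}$, gives
\begin{align}\label{close}
H(F_a|F_b,\Xi)\leq\sigma,\qquad H(F_b|F_a,\Xi)\leq3\sigma .
\end{align}
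Suppose instead that $y$ is $2$-possible and that $y_b$ is ambiguous. Then Lemma~\ref{lem_basic}, \eqref{key} with $k=2$, and \eqref{slack} give
\begin{align}
H(F_a|F_b,\Xi)&=H(F_a|F_b,S_\cX)\nonumber\\
&\geq L-\sum_{n<a}m_n\geq m_a-\sigma .\label{far}
\end{align}

\paragraph{Detecting the alignment} Assume that $L/\ell\geq410\sigma+90$, and let $\Lambda=\lceil20\cdot2^{40\sigma}\rceil$. Servers $a$ and $b$ use a common sequence of samples, as in correlated sampling \cite{br}. From $\gamma$, they draw a simulated realization $\omega_0$, and then $\omega_1,\omega_2,\ldots$ independently from the law of $\omega$ given $\Xi=\Xi(\omega_0)$. Each $n\in\{a,b\}$ lists the first $\Lambda$ indices $i\geq1$ with $F_n(\omega_i)=F_n(\omega_0)$.

Let $p_a$ be the conditional probability of the value $F_a(\omega_0)$, given the values $F_b(\omega_0)$ and $\Xi(\omega_0)$. Define $p_b$ symmetrically.

Under \eqref{close}, $\E\log\frac1{p_ap_b}\leq4\sigma$. With probability at least $0.9$, both $p_a$ and $p_b$ are therefore at least $2^{-40\sigma}$. Consider the first index at which both servers have a match. Its position among the matches of $a$ is geometric with parameter $p_b$, and its position among those of $b$ is geometric with parameter $p_a$. So the lists intersect with probability at least $0.9-2e^{-20}>0.89$.

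Under \eqref{far}, let $\rho=\Pr[p_a>1/(10\Lambda)]$. Given $(F_b,\Xi)$, fewer than $10\Lambda$ values of $F_a$ have such a probability. Hence
\begin{align}
m_a-\sigma\leq1+\log(10\Lambda)+(1-\rho)m_a,
\end{align}
and so $\rho\leq(41\sigma+9)/m_a\leq0.1$. Each entry of the list of $b$ is a match for $a$ with probability $p_a$. The lists therefore intersect with probability at most $\rho+0.1\leq0.2$.

Server $a$ sends a shared random $\Lambda$-bit hash of each of its entries, and $b$ accepts if one equals the hash of an entry of its own. This takes $\Lambda^2\leq2^{80\sigma+9}$ bits. A false match has probability at most $\Lambda^22^{-\Lambda}<0.01$. Averaging over the queries, $b$ accepts with probability at least $0.89-2\delta$ when $\theta=1$, and at most $0.21+\delta$ when $\theta=2$. The difference exceeds $\delta$.

Consequently, either $c<2^{80\sigma+9}$ or $L/\ell<410\sigma+90$. Since $D-NL/\ell\geq\sigma$, this proves \eqref{lower}.

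\paragraph{Exponentially long conversations} Let $c\geq4B\cdot2^D$, and now put $\Lambda=4\cdot2^D$. Let $\cT$ be the last $\min\{B,r\}$ servers of $\cI$, and let
\begin{align}
\mu=\sum_{n\in\cI\setminus\cT}m_n\leq\Big(1-\frac{4B}{N}\Big)^+D.
\end{align}
The servers in $\cT$ draw $\omega_0$ and an independent uniform $w\in\{0,1\}^L$. They then draw $\omega_1,\ldots,\omega_\Lambda$ independently, given $S_\cX=S_\cX(\omega_0)$ and $W_1=w$. This is possible because $S_\cX$ and $W_1$ are independent. For each $i$, every $n\in\cT$ announces whether $F_n(\omega_i)=F_n(\omega_0)$. They accept if some $i$ is a match for all of them.

If $\theta=1$, Lemma~\ref{lem_basic} leaves at most $2^\mu$ values of $W_1$ consistent with $(S_\cX,F_\cT)(\omega_0)$. So they accept with probability at most $2^{\mu-L}$. If $\theta=2$, the same lemma shows that $F_\cT(\omega_0),\ldots,F_\cT(\omega_\Lambda)$ are i.i.d.\ given $S_\cX(\omega_0)$. At most $2^D$ of them are unrepeated, so they accept with probability at least $\frac34$. Thus $2^{\mu-L}\geq\frac34-\delta>\frac12$. Since $L$ and $\mu$ are integers, $L\leq\mu$. This is the last claim of Theorem~\ref{thm_main}.

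\paragraph{Linear schemes} We use the upper bound in \cite[Theorem~1.8]{rank}. Two parties with shared randomness hold subspaces of a binary vector space, of known dimensions $d_1,d_2\leq e$. They can decide whether the sum has dimension at most $e$, with error $\frac13$, using $O((e-d_1+1)(e-d_2+1))$ bits. Repetition reduces the error to $0.01$.

For $n\in\{a,b\}$, let $\cV_n$ be the span of the linear forms in $F_n$, restricted to $\{\Xi=0\}$. Then
\begin{align}
H(F_a|F_b,\Xi)=\dim(\cV_a+\cV_b)-\dim\cV_b,
\end{align}
and symmetrically for $F_b$. The servers exchange their dimensions and reject unless $-\sigma\leq\dim\cV_b-\dim\cV_a\leq3\sigma$. They then run the above test with $e=\dim\cV_b+\lfloor\sigma\rfloor$. If $L/\ell>2\sigma$, this separates \eqref{close} from \eqref{far} with $O((\sigma+1)^2+\log D)$ bits, and has advantage at least $0.98-3\delta>\delta$. If the rate tends to $\ell/N$, then $\sigma=o(L)$, so $c=o(L^2)$. This is the converse in Theorem~\ref{thm_lin}.

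\section{Privacy and Security Proofs}\label{sec_privacy}
We first derive both privacy requirements from (N1) and (N2), and then construct the two noises.

\begin{lemma}\label{lem_sym}
The schemes of Section~\ref{sec_scheme} satisfy \eqref{sym}.
\end{lemma}

\begin{Proof}
We may enlarge $\cB$ to size $B$. Fix $\theta$, $\mathcal R$ and $W$, and reveal three objects in turn.
\begin{enumerate}
\item The pairs $(W^\cX,U^\cX)$ with $\cX\neq\cB$. They are jointly uniform, whatever $W$ is.
\item The values $\nu_{n,\cB}(W^\cB,U^\cB_n)$ for $n\notin\cB$. The $U_n^\cB$ are independent and uniform, so by (N1) the conditional law of these values does not depend on $W$.
\item The polynomial $P$. Because of $Z$, it is conditionally uniform subject to $P(f_j)=MW_{\theta,j}$ for all $j$.
\end{enumerate}
Their joint law thus depends on $W$ only through $W_\theta$. They determine all honest answers by \eqref{answer2}. They also determine $S_\cB$: no member of $\cB$ stores the pair indexed by $\cB$, and $Z(\alpha_n)$ can be recovered from \eqref{answer} and \eqref{answer2} for $n\in\cB$. Finally, the Byzantine answers are functions of $S_\cB$, $\gamma$ and the queries.
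\end{Proof}

\begin{lemma}\label{lem_user}
The table scheme and the linear scheme satisfy \eqref{priv}, even if all $N$ servers pool their storage and take part in the $c$-bit protocol.
\end{lemma}

\begin{Proof}
Drop the conditioning on $M$ being good. This changes the law of the queries by at most $\delta/4$ under each index. Fix the storage, $\gamma$, and an event determined by the view of one server. There are at most $2^c$ complete transcripts. For each, the query tuples that produce it and make the event occur form a product set.

Replace $E^k_{n,\cX}$ by $E^{k'}_{n,\cX}$ for one pair $(n,\cX)$ at a time. In each step, fix all the user's variables except $R_\cX$ and $\nu_{n,\cX}$. The map $R=z_\cX(\alpha_n)R_\cX$ is uniform on $\cG$. The queries of the other servers are functions of $R$. The query of server $n$ is a function of $R+g$, where $g=E+\nu_{n,\cX}$ and $E$ is one of the two maps being exchanged. Given $g$, the event therefore has probability
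\begin{align}
\Phi(g)=\sum_{i=1}^{2^c}\E_R\big[\phi_i(R)\psi_i(R+g)\big]\in[0,1],
\end{align}
for some $\{0,1\}$-valued functions $\phi_i,\psi_i$. The $i$th term has Fourier coefficients $\hat\phi_i(Y)\hat\psi_i(Y)$. By Cauchy--Schwarz and Parseval, their absolute values sum to at most one. Thus $\|\hat\Phi\|_1\leq2^c$. Restricting $\Phi$ to the subgroup of maps that depend only on $(w,u_n)$ does not increase this norm.

By (N2), each step changes the probability of the event by at most $\epsilon$. The total change is at most $J\epsilon+\delta/2=\delta$.
\end{Proof}

\begin{lemma}\label{lem_table}
Let $0<\epsilon\leq1$, $h=c+3+\lceil\log\frac1\epsilon\rceil$, $s_0=48h^2$ and $t=\lceil s_0^2/\epsilon\rceil$. For every $\cW$ and $m$, the table scheme has a $(t,\epsilon)$-noise.
\end{lemma}

\begin{Proof}
Let $|\cU|$ be a large multiple of $2\cdot t!$. For $s_0\leq s\leq t$, define
\begin{align}
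\nu_s(w,u)=\varphi(\pi_w(u)).
\end{align}
Here $\varphi:[s]\to\F^m$ is a uniform function, each $\pi_w:\cU\to[s]$ is uniform among the functions that take every value equally often, and all are independent. We use $\nu=\nu_t$. Property (N1) holds because $\nu(w,U)$ is $\varphi$ evaluated at a uniform point of $[t]$.

For (N2), say that the entry $(w,u)$ falls in \emph{bucket} $\pi_w(u)$. Averaging over $\varphi$ gives
\begin{align}
\beta_s(Y)&:=\E\,\chi_Y(\nu_s)\nonumber\\
&=\Pr[\,Y\text{ sums to zero on every bucket}\,].
\end{align}
Each row $Y(w,\cdot)$ has an even number of entries in each bucket, and $\F$ has characteristic two. So adding a constant to a row changes neither $\beta_s(Y)$ nor $\chi_Y(E)$, when $E$ depends only on $w$. To evaluate these quantities, we may therefore shift each row so that zero is a most frequent value. Let $v(Y)$ be the number of nonzero entries that remain. Below, $o(1)$ refers to $|\cU|\to\infty$ and is uniform in $Y$ and $s$.

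\emph{Case $v(Y)=0$.} Here $\beta_s(Y)=\chi_Y(E)=1$.

\emph{Case $1\leq v=v(Y)\leq h$.} The buckets of the $v$ nonzero entries are within total variation $h^2/|\cU|$ of being independent and uniform. With independent buckets, a given partition of these entries into $j$ blocks arises with probability
\begin{align}
x^{v-j}\prod_{i=1}^{j-1}(1-ix),\qquad x=1/s.
\end{align}
The partition into singletons does not have zero sums. Hence $\beta_s(Y)=p_Y(1/s)+o(1)$, where $p_Y$ is a polynomial of degree less than $h$ with $p_Y(0)=0$.

\emph{Case $v(Y)>h$.} We claim that $\beta_s(Y)\leq2^{-h}+o(1)$. Select $h$ nonzero entries, and reveal the buckets of all other nonzero entries. Every row has at least $|\cU|/q^m$ zeros, which remain unrevealed. Consider the at most $h$ rows that contain a selected entry. By Chebyshev's inequality for the hypergeometric law, with probability $1-o(1)$, no bucket receives more than a fraction $2/s$ of the unrevealed entries of any such row. These counts are determined by what has been revealed, and we condition on their satisfying this bound.

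Now reveal the selected entries one by one. For large $|\cU|$, each falls in any given bucket with conditional probability at most $3/s$. Call a bucket \emph{active} if its current sum is nonzero. An entry that falls in an inactive bucket raises the number of active buckets by one. Any other entry lowers it by at most one. For this number to end at zero, it must never exceed $h$, and at least $h/2$ of the entries must fall in active buckets. A union bound over the choice of these entries bounds the probability by $2^h(3h/s)^{h/2}$. This is at most $2^{-h}$ since $s\geq48h$, which proves the claim.

Now expand $\E\,\Phi(E+\nu_s)=\sum_Y\hat\Phi(Y)\chi_Y(E)\beta_s(Y)$, and define
\begin{align}
p(x)=\sum_{v(Y)=0}\hat\Phi(Y)+\sum_{1\leq v(Y)\leq h}\hat\Phi(Y)\chi_Y(E)p_Y(x).
\end{align}
Then $\deg p<h$, and $p(0)$ does not depend on $E$. Since $\|\hat\Phi\|_1\leq2^c$ and $2^{c-h}\leq\epsilon/8$, we can fix $|\cU|$, independently of $\Phi$ and $E$, so that
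\begin{align}\label{approx}
|\E\,\Phi(E+\nu_s)-p(1/s)|\leq\epsilon/4,\quad s_0\leq s\leq t.
\end{align}
In particular, $|p|\leq5/4$ at these points $1/s$.

Let $p_{\max}$ be the maximum of $|p|$ on $[0,1/s_0]$. Markov's inequality for polynomials gives $|p'|\leq2h^2s_0\,p_{\max}$ on this interval. Every point of the interval is within $1/s_0^2$ of one of the points $1/s$. So $p_{\max}\leq\frac54+\frac{p_{\max}}{24}$, and hence $p_{\max}\leq2$. It follows that
\begin{align}
|p(1/t)-p(0)|\leq4h^2s_0/t\leq\epsilon/12 .
\end{align}
By \eqref{approx}, $\E\,\Phi(E+\nu)$ is within $\epsilon/3$ of $p(0)$ for every $E$. This proves (N2).
\end{Proof}

\begin{lemma}\label{lem_linear}
Let $c\geq1$, $0<\epsilon\leq1$, $h=\lceil\sqrt c\,\rceil$ and $s=2h+\lceil\log(20h/\epsilon)\rceil$. For every $\cW$ and $m$, the linear scheme has a $(q^s,\epsilon)$-noise with $\cU=\F^{2s}$.
\end{lemma}

\begin{Proof}
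Let $\nu(w,u)=G_0(G_1w+G_2u)$, where $G_0$ is $m\times s$ and the three matrices are uniform, conditioned on $G_2$ having rank $s$. Then $\nu(w,U)$ is uniform on the image of $G_0$, which gives (N1). The conditioning changes the law by at most $q^{-s}$.

For $j\geq1$, let $\nu_j$ be the product of independent uniform matrices of sizes $m\times j$ and $j\times\dim(\cW\times\cU)$. Thus $\nu_s$ is the unconditioned noise. Averaging over one factor and then the other gives $\E\,\chi_Y(\nu_j)=x^{\operatorname{rank}Y}$, where $x=q^{-j}$.

If $j\geq h$, the terms of rank above $h$ contribute at most $2^cx^{h+1}\leq x$ in absolute value to $\E\,\Phi(E+\nu_j)$. So there is a polynomial $p$ of degree less than $h$ with
\begin{align}\label{linapprox}
|\E\,\Phi(E+\nu_j)-\hat\Phi(0)-xp(x)|\leq x,\quad j\geq h.
\end{align}
Both the expectation and $\hat\Phi(0)$ lie in $[0,1]$. Hence $|p(x_i)|\leq2q^{2h}$ at the nodes $x_i=q^{-h-i}$, $0\leq i<h$. On $[0,x_{h-1}]$, the Lagrange basis polynomial of the node $x_i$ is bounded in absolute value by
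\begin{align}
\prod_{i'\neq i}\frac{x_{i'}}{|x_{i'}-x_i|}\leq\prod_{j\geq1}(1-2^{-j})^{-1}<4 .
\end{align}
Therefore $|p(q^{-s})|\leq8hq^{2h}$. Using \eqref{linapprox} with $j=s$ and restoring the conditioning,
\begin{align}
|\E\,\Phi(E+\nu)-\hat\Phi(0)|\leq(8hq^{2h}+2)q^{-s}\leq\epsilon/2 .
\end{align}
Since $\hat\Phi(0)$ does not depend on $E$, (N2) follows.
\end{Proof}

\end{document}
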